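\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,physics,tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\B}{\mathcal B}
\newtheorem{dfn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\title{A short proof that shallow circuit states\\ can be learned in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Landau and Liu: from copies of an $n$-qubit state prepared by a depth-$d$ circuit on a $k$-dimensional lattice, one can learn a preparation circuit of depth $(2k+1)d$ with $rn$ ancilla qubits, in polynomial time for any constants $d$, $k$ and $r>0$. The idea is to prepare the state up to an unknown unitary on the walls of a grid, and then swap that unitary into ancillas. The circuit has a closed form, and one induction establishes its correctness, its error and its ancilla count.
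\end{abstract}

\section{Introduction}

Suppose we hold copies of a quantum state and know only that some shallow circuit on a lattice produced it. Can we efficiently find a shallow circuit that produces it again? Landau and Liu~\cite{LL25}, and independently Kim, Kim and Ranard~\cite{KKR24}, showed that we can. In this paper we derive the full theorem of~\cite{LL25} from a short induction and the pigeonhole principle.

\begin{thm}[Main result, simplified version of Theorem~\ref{thm:main}]
Let $0<r<1$, and let $\ket{\psi}=U\ket{0^n}$ for an unknown depth-$d$ circuit $U$ of arbitrary 2-qubit gates on a $k$-dimensional lattice. With probability $0.99$, one can learn a unitary circuit of depth $(2k+1)d$, with at most $rn$ ancilla qubits, whose output is $0.01$-close to $\ket{\psi}$ in trace distance. The number of copies and the running time are
\begin{equation}
M=\tilde O(n^2)\cdot 2^{O(c)},\qquad T=(nc)^{O(dc)},\qquad\text{where } c=(14k^3d/r)^k.
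\end{equation}
\end{thm}

For fixed $k$ and $r$, this is polynomial time at constant depth and quasi-polynomial time at polylogarithmic depth. The depth and the ancilla count are those of~\cite{LL25}. The other parameters are smaller: there $M$ grows as $n^4$ and $c=O((3k)^{k+2}d)^k$. An optional refinement (Section~\ref{sec:copies}) lowers $n^2$ to $n$.

It is easy to find a circuit that undoes $\ket{\psi}$ on a small region, by tomography and exhaustive search. The difficulty is that the circuits found for overlapping regions need not fit together. Huang et al.~\cite{HLB24} made them fit by dynamic programming, which handles one and two dimensions. Two methods are known for general $k$.

\paragraph{Replacement processes.} The closest work is~\cite{LL25}. It composes local channels that fix $\ket{\psi}$, shows that the composition ignores its input, and extracts a unitary circuit as a backward lightcone through reset gates. The channels are arranged in a covering scheme, obtained by thickening a lattice coloring quoted from~\cite{HLB24}. Separate arguments then control the error and count the ancillas that survive the extraction.

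We keep two ideas from that paper: one may invert a region, refresh its zeros and undo the inversion without changing $\ket{\psi}$, and $k+1$ layers of inversions should suffice. What we add is an invariant: \emph{the state prepared so far differs from the target by a unitary whose support is known}. This support tells us which qubits to refresh. So the circuit is written down directly, with nothing to extract, and its ancillas are listed in its definition. The error passes through the same induction by the triangle inequality. The coloring, the covering scheme and the surface estimate for the ancillas are all replaced by one count (Lemma~\ref{lem:grids}).

\paragraph{Local extendibility.} The proof in~\cite{KKR24} grows the state by extension channels. It rests on a theory of locally extendible states, including their continuity properties and their stability under circuits. It reaches a larger class of states, with depth $O(kd)$ and $\tilde O(n^2)$ copies. Hu et al.~\cite{Hu26} carry this method over to mixed states. We need none of this theory.

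\paragraph{Other related works.} Local inversions, and the way we find them, come from~\cite{HLB24}. Shifted grids are a standard tool in geometric algorithms. Averaging over shifts goes back to Hochbaum and Maass~\cite{HM85} and Baker~\cite{Bak94}, and the pigeonhole argument for $k+1$ diagonal shifts appears in Chan~\cite{Cha98}. For random brickwork circuits, a different method learns the circuit from its output state in polynomial time up to logarithmic depth~\cite{AHS26}.

\paragraph{Discussion.} The reconstruction argument (Theorem~\ref{thm:rec}) holds on any graph, and the lattice enters only through Lemma~\ref{lem:grids}. The argument does not tell us whether the ancillas can be avoided, or whether the depth must grow with $k$.

\section{Sewing quantum circuits vs quantum states}

When the unitary $U$ itself can be queried, it is learned in~\cite{HLB24} by \emph{sewing}: one multiplies operators of the form $V^\dag SV$, where $V$ undoes part of $U$ and $S$ swaps that part with ancillas. (The identity behind this goes back to~\cite{ANW11}.) Each such factor is determined by $U$, whichever $V$ was found, and the factors commute. Both properties are lost if $V$ only undoes part of the state $U\ket{0^n}$, and sewing appeared not to apply to states~\cite[Section 2.2]{HLB24}.

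\paragraph{Our approach.} We show that a product of the same form prepares the state anyway. The learned circuit is
\begin{equation}\label{eq:W}
W=(V_k^\dag S_kV_k)\cdots(V_1^\dag S_1V_1)\,V_0^\dag .
\end{equation}
Here $V_j$ maps $\ket{\psi}$ to zeros everywhere except on the walls of the $j$-th of $k+1$ grids, and $S_j$ swaps some of those zeros with fresh ancillas.

The first guess $V_0^\dag\ket{0^n}$ equals $E\ket{\psi}$ for an unknown unitary $E$ near the walls of grid $0$, which we call the \emph{defect}. Each factor $K=V_j^\dag S_jV_j$ fixes $\ket{\Psi}=\ket{\psi}\otimes\ket{0\cdots0}$, since it exchanges zeros with zeros. Hence its only effect is to conjugate the defect:
\begin{equation}
K\,E\ket{\Psi}=(KEK^\dag)\ket{\Psi}.
\end{equation}
This moves the defect into the ancillas, except where it meets the walls of grid $j$. In $k$ dimensions, $k+1$ shifted grids have no point in common, so in the end the defect acts on ancillas alone.

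In the language of~\cite{LL25}, $K$ is a unitary replacement process that refreshes only the support of the defect. Following the defect is a precise form of the forward spreading of influence that is offered there as intuition.

\section{Learning algorithm}

\paragraph{Notations.} The qubits occupy an arbitrary set $\Lambda\subset\mathbb Z^k$ of $n\geq2$ sites. All we use about the edges of the lattice is that no coordinate changes by more than $1$ along an edge.\footnote{Periodic boundaries are covered too. Fold each circle in half to assign coordinates, keeping the original edges. Up to $2^k$ sites then share their coordinates, which only multiplies the cell size $c$ by $2^k$.}
\begin{itemize}
\item A depth-$d$ circuit has $d$ layers, each a set of 2-qubit gates on disjoint edges. The layout of $U$ is unknown.
\item As in~\cite{LL25}, an ancilla is an extra wire at a lattice site, which starts in $\ket{0}$ and is discarded at the end. Gates of the learned circuit join qubits at adjacent sites.
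\item For $A\subseteq\Lambda$, the set $\B(A,t)$ consists of the sites within $t$ edges of $A$. The operator $\Pi_A=I-\ketbra{0}_A$ projects onto the strings with a $1$ somewhere in $A$.
\end{itemize}

\begin{fact}[Lightcones]\label{fact:cone}
Let $C$ be a depth-$t$ circuit on the $n$ lattice qubits, and let $X$ be an operator on $A\subseteq\Lambda$ and possibly some ancillas. Then $CXC^\dag$ acts on $\B(A,t)$ and the same ancillas. It is unchanged if we delete from $C$ any gates that are not contained in $\B(A,t)$.
\end{fact}

Indeed, conjugate one layer at a time. A gate that misses the current support cancels against its inverse, and the other gates extend the support by at most one edge.

\subsection{Reconstruction from inversions}

\begin{dfn}[Inversion outside a wall]
A depth-$d$ circuit $V$ is an \emph{$\eta$-inversion of $\ket{\psi}$ outside $F\subseteq\Lambda$} if $\|\Pi_{\Lambda\setminus F}V\ket{\psi}\|\leq\eta$. We call $F$ the \emph{wall}.
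\end{dfn}

For such a $V$ there is a unit vector $\ket{\phi}$ with
\begin{equation}\label{eq:split}
V\ket{\psi}=a\ket{0}_{\Lambda\setminus F}\ket{\phi}_F+\ket{e},\qquad \|\ket{e}\|\leq\eta,\quad 1-\eta\leq a\leq1.
\end{equation}

Given walls $F_0,\dots,F_k$, set $D_0=F_0$, and for $j=1,\dots,k$ split $\B(D_{j-1},2d)$ into the part on the next wall and the part off it:
\begin{equation}\label{eq:sets}
D_j=\B(D_{j-1},2d)\cap F_j,\qquad A_j=\B(D_{j-1},2d)\setminus F_j.
\end{equation}
\emph{Register $j$} consists of one ancilla at each site of $A_j$, and $S_j$ swaps it with the lattice qubits of $A_j$, site by site. This completes the definition of $W$ in Eq.~\eqref{eq:W}.

For example, in 1D the walls $F_0$ and $F_1$ are interleaved arrays of short intervals, and already $D_1$ is empty. In 2D the sets $D_j$ shrink from lines to points to nothing (Fig.~\ref{fig:2d}).

\begin{figure}[t]
\centering
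\begin{tikzpicture}[scale=0.55]
\foreach \p in {0,1,2} {
 \begin{scope}[shift={(7.5*\p,0)}]
  \foreach \x in {0.5,3.5} {
   \draw[gray!40,line width=4pt] (\x+\p,0)--(\x+\p,6) (0,\x+\p)--(6,\x+\p);}
  \draw (0,0) rectangle (6,6);
 \end{scope}}
\foreach \x in {0.5,3.5} {
 \draw[red!70,line width=4pt] (\x,0)--(\x,6) (0,\x)--(6,\x);
 \draw[red!70,dashed] (7.5+\x,0)--(7.5+\x,6) (7.5,\x)--(13.5,\x);
 \foreach \y in {1.5,4.5} {
  \fill[red!70] (7.5+\x,\y) circle (0.2) (7.5+\y,\x) circle (0.2);
  \draw[red!70,densely dashed] (15+\x,\y) circle (0.3) (15+\y,\x) circle (0.3);}}
\node at (3,-0.7) {$D_0=F_0$};
\node at (10.5,-0.7) {$D_1$};
\node at (18,-0.7) {$D_2=\emptyset$};
\end{tikzpicture}
\caption{The defect in 2D, schematically. In round $j$, the part $D_j$ (solid red) on the wall $F_j$ (gray) stays on the lattice. The part $A_j$ (dashed) is swapped into ancillas.}
\label{fig:2d}
\end{figure}

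\begin{thm}[Reconstruction]\label{thm:rec}
Let $\ket{\psi}$ be any pure state on $\Lambda$, and let $V_j$ be an $\eta$-inversion of $\ket{\psi}$ outside $F_j$ for $0\leq j\leq k$. Suppose that $\bigcap_{j=0}^k\B(F_j,2kd)=\emptyset$. Then, writing $\ket{\mathbf 0}$ for the all-zero state of lattice and ancillas,
\begin{equation}\label{eq:rec}
\bigl\|W\ket{\mathbf 0}-\ket{\psi}\otimes\ket{\mathrm{junk}}\bigr\|\leq2(k+1)\eta
\end{equation}
for some state $\ket{\mathrm{junk}}$. The state $W\ket{\mathbf 0}$ is prepared in depth $(2k+1)d$ with at most $k\,|\B(F_0,2kd)|$ ancillas.
\end{thm}

\begin{proof}
Put $\ket{\Psi}=\ket{\psi}\otimes\ket{0\cdots0}$ and $G_j=S_jV_jV_{j-1}^\dag$, so that $W=V_k^\dag G_k\cdots G_1$. We claim that for each $0\leq j\leq k$ there is a unitary $E_j$, acting only on $D_j$ and registers $1,\dots,j$, such that
\begin{equation}\label{eq:invariant}
\bigl\|G_j\cdots G_1\ket{\mathbf 0}-E_jV_j\ket{\Psi}\bigr\|\leq2(j+1)\eta.
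\end{equation}

For $j=0$, apply Eq.~\eqref{eq:split} to $V_0$ and let $E_0$ be any unitary on $F_0$ that takes $\ket{\phi}$ to $\ket{0}_{F_0}$. The error is at most $(1-a)+\eta\leq2\eta$.

For $j\geq1$, let $E_j=G_jE_{j-1}G_j^\dag$. By Fact~\ref{fact:cone}, conjugating $E_{j-1}$ by $V_jV_{j-1}^\dag$ gives an operator on $D_j\cup A_j$ and registers $1,\dots,j-1$. Conjugating by $S_j$ then trades $A_j$ for register $j$, so $E_j$ has the claimed support. Moreover,
\begin{equation}
G_j\cdot E_{j-1}V_{j-1}\ket{\Psi}=E_jG_jV_{j-1}\ket{\Psi}=E_jS_jV_j\ket{\Psi}.
\end{equation}
Since $A_j$ avoids $F_j$, the swap $S_j$ only exchanges zeros in the first term of Eq.~\eqref{eq:split} for $V_j$. Dropping $S_j$ from the right-hand side therefore costs at most $2\eta$. This proves the claim.

By Eq.~\eqref{eq:sets} we have $D_i\subseteq F_i$, and hence $D_j\cup A_j\subseteq\B(F_i,2(j-i)d)$ for all $i<j$. Taking $i=0$ bounds the number of ancillas. Taking $j=k$ gives $D_k\subseteq\bigcap_i\B(F_i,2kd)=\emptyset$. So $E_k$ acts on ancillas alone, and $V_k^\dag E_kV_k\ket{\Psi}=\ket{\psi}\otimes E_k\ket{0\cdots0}$. Applying $V_k^\dag$ to Eq.~\eqref{eq:invariant} yields Eq.~\eqref{eq:rec}.

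Finally, the swaps cost no depth. Commuting a swap past a layer of gates merely renames qubits within a site. Move all swaps to the input, where they fix $\ket{\mathbf 0}$ and can be deleted. What remains is $2k+1$ circuits of depth $d$.
\end{proof}

The unitaries $E_j$ may be arbitrarily complex. They occur only in the proof and are never computed.

\subsection{Good walls from shifted grids}

It remains to choose walls that satisfy the hypothesis of Theorem~\ref{thm:rec} and cut the lattice into small cells, so that inversions can be found one cell at a time. Recall that $0<r<1$ and $c=(14k^3d/r)^k$.

\begin{lem}[Shifted grids]\label{lem:grids}
There are walls $F_0,\dots,F_k$, each with a partition of $\Lambda$ into cells of at most $c$ sites, such that:
\begin{enumerate}
\item if $x\notin F_j$, then $\B(\{x\},d)$ lies in one cell of the $j$-th partition;
\item $\bigcap_{j=0}^k\B(F_j,2kd)=\emptyset$;
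\item $k\,|\B(F_0,2kd)|\leq rn$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $R=(2k+1)d$, $w=2R+1$, $m=\lceil k^2/r\rceil\geq k+1$ and $L=mw\leq14k^3d/r$. For each shift $s\in\{0,\dots,m-1\}$, partition $\Lambda$ by cubes of side $L$, according to the vector $(\lfloor(x_i-sw)/L\rfloor)_{i=1}^k$. Let $F^{(s)}$ be the set of sites that have a coordinate within $d$ of $sw+L\mathbb Z$. The size bound and Condition~1 hold for every shift.

A site in $\B(F^{(s)},2kd)$ has a coordinate within $R$ of $sw+L\mathbb Z$. An integer is within $R$ of exactly one multiple of $w$, so each coordinate accounts for only one $s$. Therefore
\begin{quote}
\emph{every site lies in at most $k$ of the $m$ sets $\B(F^{(s)},2kd)$.}
\end{quote}
It follows that any $k+1$ of these sets have empty intersection, and that the smallest has at most $kn/m\leq rn/k$ sites. Use the shift of the smallest for $F_0$, and any $k$ other shifts for $F_1,\dots,F_k$.
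\end{proof}

\section{Detailed analysis}

\begin{thm}[Main result]\label{thm:main}
Let $\varepsilon,\delta,r\in(0,1)$ and $c=(14k^3d/r)^k$. Suppose $\ket{\psi}=U\ket{0^n}$ for an unknown depth-$d$ circuit $U$ of arbitrary 2-qubit gates on a $k$-dimensional lattice. From $M$ copies of $\ket{\psi}$ and in time $T$, where
\begin{equation}
M=\frac{n^2\cdot2^{O(c)}}{\varepsilon^4}\log\frac n\delta,\qquad T=O(nM)+\left(\frac{nc}{\varepsilon}\right)^{O(dc)},
\end{equation}
one can compute a unitary circuit of depth $(2k+1)d$ with at most $rn$ ancillas whose output $\rho$ on $\Lambda$ satisfies $\|\rho-\ketbra{\psi}\|_1\leq\varepsilon$, with probability at least $1-\delta$.
\end{thm}

This implies~\cite[Theorem 4]{LL25}. That theorem reaches the same conclusion for constant $r$ with $M'=n^42^{O(c')}\varepsilon^{-4}\log(n/\delta)$ copies in time $M'+(nkdc'/\varepsilon)^{O(dc')}$, where $c'=O((3k)^{k+2}d)^k$, and we have $14k^3\leq(3k)^{k+2}$.

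\subsection{Analysis of the learning algorithm}\label{sec:analysis}

We prove Theorem~\ref{thm:main}. Set $\eta=\varepsilon/(4k+4)$ and $\gamma=\eta^2/(3n)$.

\paragraph{Step 1: choose the grids.} Construct the walls and partitions of Lemma~\ref{lem:grids}. For a cell $Q$ of the $j$-th partition, let $\rho_Q$ be the reduced density matrix of $\ket{\psi}$, and define the cost of a circuit $V$ on $Q$ as
\begin{equation}
p_Q(V)=\|\Pi_{Q\setminus F_j}V\ket{\psi}\|^2=\operatorname{Tr}\bigl(\Pi_{Q\setminus F_j}V\rho_QV^\dag\bigr).
\end{equation}
Some depth-$d$ circuit has cost zero. To see this, let $U_Q$ consist of the gates of $U$ inside $Q$, and let $Z_x$ be the Pauli $Z$ at a site $x\in Q\setminus F_j$. Condition~1 and Fact~\ref{fact:cone} give $U_QZ_xU_Q^\dag=UZ_xU^\dag$, and this operator fixes $\ket{\psi}$. So every such qubit $x$ of $U_Q^\dag\ket{\psi}$ is in state $\ket0$, that is, $p_Q(U_Q^\dag)=0$.

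\paragraph{Step 2: estimate the state of each cell.} A cell supports at most $4^c$ Pauli strings, and the cells of one partition can be measured on the same copy. By Hoeffding's inequality and a union bound, $2^{O(c)}\gamma^{-2}\log(n/\delta)$ copies suffice to estimate all Pauli expectations, in all cells of all partitions, to within $4^{-c}\gamma/2$, with probability at least $1-\delta$. Assume that this succeeds. Summing the Pauli expansion gives matrices $\hat\rho_Q$ with $\|\hat\rho_Q-\rho_Q\|_1\leq\gamma/2$. Allowing another $\gamma/2$ for rounding, we can now compute any cost $p_Q(V)$ to within $\gamma$.

\paragraph{Step 3: minimize the cost in each cell.} Take a set of $N=(cd/\gamma)^{O(1)}$ gates that approximates every 2-qubit gate to within $\gamma/(cd)$ in operator norm. (Write a gate as $e^{iH}$ with $\|H\|\leq\pi$, and round the entries of $H$.) These gates form at most $(1+cN)^{cd}$ depth-$d$ circuits on $Q$, because in each layer a site is either idle or has a partner and a gate. One of these circuits is within $\gamma$ of $U_Q^\dag$, so its cost is at most $\gamma^2\leq\gamma$. Hence the circuit $V_Q$ of least estimated cost has true cost at most $3\gamma$.

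Let $V_j=\bigotimes_QV_Q$, over the at most $n$ cells of the $j$-th partition. By the union bound,
\begin{equation}\label{eq:union}
\|\Pi_{\Lambda\setminus F_j}V_j\ket{\psi}\|^2\leq\sum_Qp_Q(V_Q)\leq3\gamma n=\eta^2,
\end{equation}
so $V_j$ is an $\eta$-inversion of $\ket{\psi}$ outside $F_j$.

\paragraph{Step 4: output the circuit.} Return $W$ from Eq.~\eqref{eq:W}, with the swaps absorbed into the wiring. By Theorem~\ref{thm:rec} and Conditions 2 and 3, it has depth $(2k+1)d$, uses at most $rn$ ancillas, and satisfies Eq.~\eqref{eq:rec} with error $\varepsilon/2$. Unit vectors obey $\|\ketbra{u}-\ketbra{v}\|_1\leq2\|\ket u-\ket v\|$, so discarding the ancillas leaves $\|\rho-\ketbra{\psi}\|_1\leq\varepsilon$.

Since $k,d\leq c$, Step 2 uses $M$ copies and time $O(nM)$, and Step 3 takes time $(nc/\varepsilon)^{O(dc)}$. Steps 1 and 4 take time polynomial in $n$ and $c$. This proves Theorem~\ref{thm:main}.\qed

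\subsection{Optimizing the number of copies}\label{sec:copies}

This refinement is not needed for the main result. Measuring the slightly larger regions $Q^+=\B(Q,2d)$ lets us estimate the square root of the cost directly, because every operator $X$ on $Q$ satisfies
\begin{equation}\label{eq:amplitude}
\|X\ket{\psi}\|=\|X\rho_{Q^+}\|_1.
\end{equation}
Indeed, let $C$ consist of the gates of $U$ inside $Q^+$. As in Step 1, $C^\dag\rho_{Q^+}C=\ketbra{0}_{\B(Q,d)}\otimes\sigma$ for some state $\sigma$. Since $C^\dag XC$ acts on $\B(Q,d)$, both sides of Eq.~\eqref{eq:amplitude} equal $\|C^\dag XC\ket{0}_{\B(Q,d)}\|$.

The cubes have side $L\geq8kd$, so $|Q^+|\leq(L+4d)^k\leq2c$. Sorting the cubes of a partition by the parities of their indices splits the regions $Q^+$ into $2^k$ families of disjoint sets. Step 2 can therefore estimate every $\rho_{Q^+}$ with the same bound on the number of copies. Taking $X=\Pi_{Q\setminus F_j}V$ then gives $\sqrt{p_Q(V)}$ to within $\gamma$, and minimizing this estimate in Step 3 gives $p_Q(V_Q)\leq9\gamma^2$. Now $\gamma=\eta/(3\sqrt n)$ suffices for the conclusion of Eq.~\eqref{eq:union}, and Theorem~\ref{thm:main} holds with
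\begin{equation}
M=\frac{n\cdot2^{O(c)}}{\varepsilon^2}\log\frac n\delta.
\end{equation}

\section{Testing quantum circuit complexity}

Theorem~\ref{thm:rec} does not assume that $\ket{\psi}$ comes from a shallow circuit. So the tester of~\cite[Theorem 5]{LL25} follows as well, by the argument given there.

\begin{cor}
With the copies, time and success probability of Theorem~\ref{thm:main}, one can distinguish states $U\ket{0^n}$ with $U$ of depth $d$ from pure states that are more than $\varepsilon$ away, in trace norm, from the output of every depth-$(2k+1)d$ circuit with at most $rn$ ancillas.
\end{cor}

\begin{proof}
Run Steps 1--3 of Section~\ref{sec:analysis}, and accept if every cell has a circuit of estimated cost at most $2\gamma$. Suppose that Step 2 succeeds. A state of the first kind is accepted, by Step 3. For any accepted state, each $V_Q$ has true cost at most $3\gamma$. Then Eq.~\eqref{eq:union} and Step 4 apply, so the state is not of the second kind.
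\end{proof}

\begin{thebibliography}{HLB+24}

\bibitem[AHS26]{AHS26}
S.~Arunachalam, Q.~Huang, and M.~Sinha. Learning random quantum circuits and the emergence of pseudorandomness. arXiv:2609.39821, 2026.

\bibitem[ANW11]{ANW11}
P.~Arrighi, V.~Nesme, and R.~Werner. Unitarity plus causality implies localizability. \emph{Journal of Computer and System Sciences} 77(2):372--378, 2011.

\bibitem[Bak94]{Bak94}
B.~S.~Baker. Approximation algorithms for NP-complete problems on planar graphs. \emph{Journal of the ACM} 41(1):153--180, 1994.

\bibitem[Cha98]{Cha98}
T.~M.~Chan. Approximate nearest neighbor queries revisited. \emph{Discrete \& Computational Geometry} 20:359--373, 1998.

\bibitem[HKK+26]{Hu26}
F.~Hu, C.~Kokail, M.~Kornja\v{c}a, P.~L.~S.~Lopes, W.~Gong, S.-T.~Wang, X.~Gao, and S.~Ostermann. Learning and generating mixed states prepared by shallow channel circuits. arXiv:2604.01197, 2026.

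\bibitem[HLB+24]{HLB24}
H.-Y.~Huang, Y.~Liu, M.~Broughton, I.~Kim, A.~Anshu, Z.~Landau, and J.~R.~McClean. Learning shallow quantum circuits. \emph{STOC 2024}. arXiv:2401.10095.

\bibitem[HM85]{HM85}
D.~S.~Hochbaum and W.~Maass. Approximation schemes for covering and packing problems in image processing and VLSI. \emph{Journal of the ACM} 32(1):130--136, 1985.

\bibitem[KKR24]{KKR24}
H.-S.~Kim, I.~H.~Kim, and D.~Ranard. Learning state preparation circuits for quantum phases of matter. arXiv:2410.23544, 2024.

\bibitem[LL25]{LL25}
Z.~Landau and Y.~Liu. Learning quantum states prepared by shallow circuits in polynomial time. \emph{STOC 2025}. arXiv:2410.23618. Theorem numbers refer to the arXiv version.

\end{thebibliography}

\end{document}
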